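# An Elementary Proof of the Error Bounds for Learning under Censored Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under censored feedback, a learner sees the labels of only those samples it accepts. Yang, Payani, and Naghizadeh bound the resulting error in the learner's estimate of the data distribution. Their proof combines a separate lemma for each region of the domain with Massart's sharp form of the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality. We prove their bounds in about a page, *without assuming the DKW inequality*. The proof uses a comparison of volumes, Jensen's inequality, and one algebraic identity. It also gives stronger bounds: a factor of 2 in their distribution bound and a factor of 3 in their generalization bound are both reduced to 1.

## 1 Introduction

Guarantees for a learning algorithm usually start from independent and identically distributed (IID) training data. Censored feedback breaks this assumption. A lender, for example, learns about repayment only from applicants who clear its threshold, so its dataset grows on one side of that threshold alone.

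The main theorem of Yang, Payani, and Naghizadeh [1, Theorem 2] bounds the uniform error of a cumulative distribution function (CDF) estimated from such data. They extend it to learners who explore below the threshold [1, Theorem 3], and they derive a generalization bound [1, Theorem 4].

As they observe, their theorem contains the sharp DKW inequality [2, 3] as a limiting case. Most of its difficulty therefore lies in that inequality, which they cite. We simplify both the cited part and the reduction to it.

**Our approach.** We keep the division into IID regions from [1]. Within a region, a large deviation corresponds to a subset of the cube $[0,1]^N$. We cut this subset into pieces and stretch them into disjoint subsets of $[-\lambda,1]^N$. For an explicit $\lambda$, the volume of each piece grows by at least $e^{2N\eta^2}$ times the factor by which the cube grows. This gives the tail bound. To pass to the whole domain, we note that the error caused by misestimating the regions' masses is a convex combination of the errors at the two ends of a region.

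**Summary of findings and contributions**

1. We prove the sharp DKW inequality (Theorem 1) with no martingale theory, saddle-point argument, or exact distribution formula.
2. We replace the three regional lemmas of [1] by one identity (Lemma 1). This proves their CDF bounds, with smaller error terms, without exploration (Theorem 2) and with it (Theorem 3).
3. The same identity proves and strengthens their generalization bound (Theorem 4).
4. The formula printed in [1, Theorem 2] is false for small tolerances, because a positive part is missing. We prove the corrected formula for all tolerances, and the printed one on a larger range than the original argument covers.

## 2 Related Works

The closest work is [1], to which the model, the estimator, and the union bound over IID regions are due. That paper bounds shifting and scaling errors separately. We keep their signs, so that they partly cancel and all regions can be treated at once.

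Our work is also related to proofs of the DKW inequality. Dvoretzky, Kiefer, and Wolfowitz [2] left the leading constant unspecified, and Massart [3] obtained the sharp constant through a long analytic argument. Reeve [4] gave a much shorter proof. He applies Doob's maximal inequality to the continuous-time reverse martingale
$$(1+\lambda)^{-N}\bigl(1+\lambda/F(x)\bigr)^{NF_N(x)},$$
where $F_N$ is the empirical CDF. He then constructs a saddle point, using an implicit function theorem and the intermediate value theorem, and finishes with a lower bound on relative entropy.

Our volume ratio is Reeve's martingale, and our volume comparison is an elementary form of his maximal inequality. The main difference is that we give $\lambda$ in closed form, so that one use of Jensen's inequality replaces the saddle-point construction. Two other ingredients are classical. Splitting a deviation event by a crossing index underlies the exact formula of Smirnov [6] and of Birnbaum and Tingey [7]. Inequality (7) below is Hoeffding's lemma [8] for a Bernoulli variable, with its usual proof.

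Lastly, Le Boudec [5] presents a proof of the DKW inequality described as simpler and less technical than Reeve's. Only part of the abstract of [5] was available to us. We therefore cannot compare our proof of Theorem 1 with it step by step, and we claim no priority for any steps the two may share.

## 3 Problem Setting

**The data.** Fix one label, and let $F$ be the CDF of its real-valued feature. The learner starts with $n$ IID samples. A threshold $\theta$ separates a lower, *censored* region from an upper, *disclosed* region. The censored region has probability $\alpha$ and contains $m$ initial samples. The learner then collects $k$ further samples from the disclosed region.

**Exploration.** The learner may also accept arrivals between a lower bound $LB$ and $\theta$, each with probability $\epsilon$. The region below $LB$ has probability $\beta$ and contains $l$ initial samples. The exploration and disclosed regions receive $k_e$ and $k_d$ new samples, respectively.

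When the cut points are not atoms, $\alpha=F(\theta)$ and $\beta=F(LB)$. Our proofs allow atoms, with each cut point assigned to either adjacent region.

**The estimator.** List the regions from left to right as $I_1,\dots,I_J$. Region $j$ has probability $\pi_j$, sample count $N_j$, and estimated probability $w_j$, as follows.

| Setting | Region | $\pi_j$ | $N_j$ | $w_j$ |
|---|---|---|---|---|
| No exploration | $I_1$ | $\alpha$ | $m$ | $\frac mn$ |
| | $I_2$ | $1-\alpha$ | $n-m+k$ | $\frac{n-m}{n}$ |
| Exploration | $I_1$ | $\beta$ | $l$ | $\frac ln$ |
| | $I_2$ | $\alpha-\beta$ | $m-l+k_e$ | $\frac{n-l}{n}\cdot\frac{m-l+k_e}{n-l+k_e+\epsilon k_d}$ |
| | $I_3$ | $1-\alpha$ | $n-m+k_d$ | $\frac{n-l}{n}\cdot\frac{n-m+\epsilon k_d}{n-l+k_e+\epsilon k_d}$ |

Let $H_j$ be the CDF of the feature conditioned on $I_j$, and let $\widehat H_j$ be the empirical CDF of the samples in $I_j$. The true CDF and its estimate are
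$$F=\sum_j\pi_jH_j,\qquad \widehat F=\sum_jw_j\widehat H_j .$$
This $\widehat F$ is the reweighted estimator used in the proofs of [1], where it is written $F_{n+k}$ or $F_{n+k_e+k_d}$.

**What is random?** Probabilities are conditional on the cut points and the counts. As in [1], the samples in $I_j$ are taken to be IID with CDF $H_j$ under this conditioning.

This holds automatically when the cut points are fixed or independent of the samples. Indeed, revealing each sample's region and exploration coin determines the counts, and leaves the features independent with their regional distributions. For a threshold fitted to the same samples, the property is an assumption, both here and in [1]. Appendix B shows that it cannot be dropped.

**Notation.** We write $\|g\|=\sup_x|g(x)|$ and $a_+=\max(a,0)$. The bounds of [1] are defined only when all $\pi_j,w_j>0$, and we assume this throughout.

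## 4 Error Bounds on Cumulative Distribution Function Estimates

We begin with the IID case. Appendix A contains the proofs of all statements, including this one.

**Theorem 1 (The DKW inequality [2, 3]).** *Let $\widehat H$ be the empirical CDF of $N\ge1$ IID samples with CDF $H$. For every $\eta>0$,*
$$\mathbb P\bigl[\|H-\widehat H\|\ge\eta\bigr]\le2e^{-2N\eta^2}.$$

### 4.1 CDF bounds under censored feedback

Let $e_j=\sum_{i\le j}(\pi_i-w_i)$ be the signed error at the right end of $I_j$. Both sets of masses sum to one, so $e_0=e_J=0$. Put $d_j=\max(|e_{j-1}|,|e_j|)$.

**Lemma 1 (Any Region).** *For every $j$,*
$$\sup_{x\in I_j}|F(x)-\widehat F(x)|\le\underbrace{d_j}_{\text{endpoint error}}+\underbrace{\min(\pi_j,w_j)\,\|H_j-\widehat H_j\|}_{\text{sampling error}} .$$

Without exploration, $d_1=d_2=\Delta$, where $\Delta=|\alpha-\frac mn|$. This gives the main theorem.

**Theorem 2.** *In the setting without exploration, for every $k\ge0$ and $\eta>0$,*
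$$\mathbb P\bigl[\|F-\widehat F\|\ge\eta\bigr]\le
\underbrace{2\exp\Bigl(\frac{-2m(\eta-\Delta)_+^2}{\min(\alpha,\frac mn)^2}\Bigr)}_{\text{censored region}}
+\underbrace{2\exp\Bigl(\frac{-2(n-m+k)(\eta-\Delta)_+^2}{\min(1-\alpha,\frac{n-m}n)^2}\Bigr)}_{\text{disclosed region}} .\tag{1}$$

**Comparison with the original statement.** The bound printed in [1, Theorem 2] is
$$2\exp\Bigl(\frac{-2m(\eta-\Delta)^2}{\min(\alpha,\frac mn)^2}\Bigr)
+2\exp\Bigl(\frac{-2(n-m+k)(\eta-2\Delta)^2}{\min(1-\alpha,\frac{n-m}n)^2}\Bigr).\tag{2}$$
It is stated there for all $\eta>0$. However, its proof applies the DKW inequality at a tolerance proportional to $\eta-2\Delta$, which must be nonnegative. That argument establishes (2) for $\eta\ge2\Delta$, and for all $\eta$ once positive parts are inserted. Without such a correction the claim is false (Appendix B).

Theorem 2 implies both corrected forms, since $(\eta-\Delta)_+\ge(\eta-2\Delta)_+$. It also gives (2) exactly as printed for all $\eta\ge\frac32\Delta$, since then $\eta-\Delta\ge|\eta-2\Delta|$.

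### 4.2 CDF bounds under censored feedback and exploration

Exploration needs no further lemma. The endpoint errors are now $e_1=\beta-\frac ln$ and $e_2=\alpha-\frac ln-w_2$.

**Theorem 3.** *In the setting with exploration, for every $\eta>0$,*
$$\mathbb P\bigl[\|F-\widehat F\|\ge\eta\bigr]\le\sum_{j=1}^{J}2\exp\Bigl(\frac{-2N_j(\eta-d_j)_+^2}{\min(\pi_j,w_j)^2}\Bigr),\tag{3}$$
*where $J=3$ and $(d_1,d_2,d_3)=\bigl(|e_1|,\ \max(|e_1|,|e_2|),\ |e_2|\bigr)$.*

The bound in [1, Theorem 3] has the same counts and denominators. In place of $d_1,d_2,d_3$ it subtracts
$$|e_1|,\qquad |e_1|+|e_2-e_1|,\qquad 2|e_2|.$$
Each is at least the corresponding $d_j$. Thus (3) implies that bound for all $\eta$ once positive parts are inserted. It implies the printed form whenever $\eta$ is at least these three quantities, which is the range covered by the original proof.

## 5 Generalization Error Bounds under Censored Feedback

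We now restore the labels $y\in\{0,1\}$. Label $y$ has probability $p_y$, initial sample count $n_y$, feature CDF $F^y$, and estimate $\widehat F^y$. With $n=n_0+n_1$, the risks used in the proof of [1, Theorem 4] are
$$R(\theta)=p_1F^1(\theta)+p_0\bigl(1-F^0(\theta)\bigr),\qquad
R_{emp}(\theta)=\tfrac{n_1}n\widehat F^1(\theta)+\tfrac{n_0}n\bigl(1-\widehat F^0(\theta)\bigr).$$

**Theorem 4.** *For every realization of the data,*
$$\sup_\theta|R(\theta)-R_{emp}(\theta)|\le\Bigl|p_0-\frac{n_0}n\Bigr|+\sum_{y\in\{0,1\}}\min\Bigl(p_y,\frac{n_y}n\Bigr)\|F^y-\widehat F^y\| .$$

In particular, the bound holds at the empirical risk minimizer. It implies [1, Theorem 4], whose first term is $3|p_0-\frac{n_0}{n}|$.

## 6 Conclusion, Limitations and Future Work

We have proved the main CDF and generalization bounds of [1] from first principles, with smaller constants. One argument covers learning with and without exploration, and it applies unchanged to any finite number of regions.

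**Learned thresholds.** The conditional CDF bounds require IID samples within each region. It would be useful to know which rules for learning $\theta$ admit comparable conditional bounds.

**Higher dimensional data.** Our argument uses the order of the real line. We do not address the multivariate extensions in the appendix of [1].

## Appendix A Proofs

### A.1 Proof of Theorem 1

**Step 1: Choosing $\lambda$.** We find $\lambda>0$ such that
$$(t+\eta)\log(1+\lambda/t)\ge\log(1+\lambda)+2\eta^2\qquad\text{for all }t>0.\tag{4}$$
The average of $e^{-r}$ over $[0,4\eta]$ lies in $(0,1)$, so it equals $\tau/(\tau+\eta)$ for some $\tau>0$. Set $\lambda=\tau(e^{4\eta}-1)$. For $t>0$,
$$\log(1+\lambda/t)=\int_0^{4\eta}h_t(r)\,dr,\qquad\text{where } h_t(r)=\frac{\tau e^r}{t+\tau(e^r-1)}>0.\tag{5}$$
By the choice of $\tau$, the function $1/h_t(r)=1+(t-\tau)e^{-r}/\tau$ has average $(t+\eta)/(\tau+\eta)$ over $[0,4\eta]$. Jensen's inequality for $x\mapsto1/x$ therefore gives
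$$(t+\eta)\log(1+\lambda/t)\ge4\eta(\tau+\eta).\tag{6}$$
On the other hand, $h_1(0)=\tau$ and $h_1'=h_1(1-h_1)\le\frac14$. Hence (5) with $t=1$ gives
$$\log(1+\lambda)\le\int_0^{4\eta}\Bigl(\tau+\frac r4\Bigr)dr=4\eta\tau+2\eta^2.\tag{7}$$
Subtracting (7) from (6) proves (4).

**Step 2: Comparing volumes.** Let $U$ be uniform on $[0,1]^N$, with ordered coordinates $U_{(1)}\le\dots\le U_{(N)}$. For $u\in\mathbb R^N$, let $C_u(t)$ be the number of coordinates of $u$ that are at most $t$. Put
$$D=\sup_{0\le t\le1}\Bigl(\frac{C_U(t)}N-t\Bigr)=\max_{1\le i\le N}\Bigl(\frac iN-U_{(i)}\Bigr),\qquad t_i=\frac iN-\eta .$$
Then $D\ge\eta$ exactly when $C_U(t_i)\ge i$ for some $i$. Indices with $t_i\le0$ contribute a null event. For the remaining indices, define the disjoint sets
$$A_i=\{u\in\mathbb R^N:\ C_u(t_i)\ge i,\ \text{ and }C_u(t_j)<j\text{ for all }i<j\le N\}.$$
Thus $\mathbb P[D\ge\eta]=\sum_i\mathbb P[U\in A_i]$.

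A point of $A_i$ has exactly $i$ coordinates at most $t_i$. This is clear for $i=N$, and otherwise follows from $C_u(t_i)\le C_u(t_{i+1})\le i$. Moving these coordinates within $(-\infty,t_i]$ changes none of the counts that define $A_i$.

So, once we specify which $i$ coordinates these are, the corresponding part of $A_i$ is a product $(-\infty,t_i]^i\times B$ with $B\subseteq(t_i,\infty)^{N-i}$. Enlarging the cube from $[0,1]^N$ to $[-\lambda,1]^N$ lengthens each of the first $i$ factors from $t_i$ to $t_i+\lambda$, and leaves the last factor unchanged. Since the $A_i$ are disjoint,
$$(1+\lambda)^N\ \ge\ \sum_i\operatorname{vol}\bigl(A_i\cap[-\lambda,1]^N\bigr)=\sum_i\Bigl(1+\frac\lambda{t_i}\Bigr)^{i}\,\mathbb P[U\in A_i].$$
As $i=N(t_i+\eta)$, inequality (4) gives $(1+\lambda/t_i)^i\ge(1+\lambda)^Ne^{2N\eta^2}$. Therefore $\mathbb P[D\ge\eta]\le e^{-2N\eta^2}$.

Replacing each $U_i$ by $1-U_i$ gives the same bound for $\sup_{0\le t\le1}(t-C_U(t)/N)$. Finally, samples with CDF $H$ can be realized as $\inf\{x:H(x)\ge U_i\}$, and then $\widehat H(x)=C_U(H(x))/N$. Adding the two one-sided bounds proves the theorem. ∎

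### A.2 Proof of Lemma 1

For $p,q\ge0$ and $u,v\in[0,1]$,
$$pu-qv=\min(p,q)(u-v)+(p-q)z,\tag{8}$$
where $z=u$ if $p\ge q$ and $z=v$ otherwise. In both cases $z\in[0,1]$.

Let $x\in I_j$. Both $H_i(x)$ and $\widehat H_i(x)$ equal $1$ for $i<j$ and $0$ for $i>j$. Using (8) and $\pi_j-w_j=e_j-e_{j-1}$, we get
$$\begin{aligned}
F(x)-\widehat F(x)&=e_{j-1}+\pi_jH_j(x)-w_j\widehat H_j(x)\\
&=(1-z)e_{j-1}+ze_j+\min(\pi_j,w_j)\bigl(H_j(x)-\widehat H_j(x)\bigr).
\end{aligned}$$
The convex combination $(1-z)e_{j-1}+ze_j$ has absolute value at most $d_j$. ∎

### A.3 Proof of Theorems 2 and 3

We prove (3) for any $J$; the case $J=2$ is (1). If $\eta\le d_j$ for some $j$, the right side of (3) is at least $2$ and there is nothing to prove. Otherwise, by Lemma 1, the event $\|F-\widehat F\|\ge\eta$ implies
$$\|H_j-\widehat H_j\|\ge\frac{\eta-d_j}{\min(\pi_j,w_j)}>0\qquad\text{for some }j.$$
Apply Theorem 1 to each $j$ and add the results. ∎

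### A.4 Proof of Theorem 4

Apply (8) with $(p,q,u,v)$ equal to
$$\bigl(p_1,\tfrac{n_1}n,F^1(\theta),\widehat F^1(\theta)\bigr)\quad\text{and}\quad\bigl(p_0,\tfrac{n_0}n,1-F^0(\theta),1-\widehat F^0(\theta)\bigr).$$
The left sides add up to $R(\theta)-R_{emp}(\theta)$. The two terms containing a minimum are bounded in absolute value by the two summands in the theorem. Since $p_1-\frac{n_1}n=-(p_0-\frac{n_0}n)$, the other two terms add up to $(p_0-\frac{n_0}n)(z_0-z_1)$ with $z_0,z_1\in[0,1]$. This has absolute value at most $|p_0-\frac{n_0}n|$. ∎

## Appendix B Counterexamples to stronger readings

These examples are not used in the proofs. They show that the two qualifications we attach to [1, Theorem 2] cannot be removed. In both, $F$ is uniform on $[0,1]$.

**The printed formula fails for small $\eta$.** Take $\theta=0.01$, $n=2$, and $m=k=1$. Then $\Delta=0.49$, and (2) equals
$$2e^{-20000(\eta-0.49)^2}+2e^{-16(\eta-0.98)^2}.$$
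At $\eta=0.1$ this is below $10^{-4}$. But any CDF supported on three points has a jump of at least $\frac13$, so its distance from $F$ is at least $\frac16$. The deviation probability is therefore $1$.

Requiring $\eta>\Delta$ is not enough either. At $\eta=0.55$, expression (2) is below $0.11$. With probability $(0.44/0.99)^2>0.19$, both disclosed samples are at most $0.45$, and then $\widehat F(0.45)-F(0.45)=0.55$.

**The samples must be IID within regions.** Let $n$ be even, and let $\theta$ be the smallest initial sample above $0.1$, or $1$ if there is none. This rule minimizes the training error when $F$ is the label 1 distribution and there are at least $n$ label 0 samples, all equal to $0.1$.

With positive probability, $\theta\in[0.5,0.51]$ and $m=n/2$. For all such realizations, $\widehat F$ is constant on $(0.1,0.5)$, so $\|F-\widehat F\|\ge0.2$ with conditional probability $1$. Yet $\Delta\le0.01$, so at $\eta=0.2$ both (1) and (2) tend to $0$ as $n\to\infty$. The same example rules out conditioning on the values of all the initial samples.
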